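# FUNCTIONAL CALCULUS AND THE SMOOTHING OF LIPSCHITZ STATISTICAL FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether a functional that is Lipschitz continuous in the Kolmogorov distance can be approximated uniformly by Lipschitz differentiable functionals. It can if the constant in the remainder bound may depend on the population, and in general it cannot otherwise. For populations on $N$ points and a fixed small error, the constant needed in the worst case lies between multiples of $2^{\log^*N}$ and $4^{\log^*N}$. The lower bound already holds for the Wilcoxon signed rank functional. For the supremum distance over a countable class of sets, approximation with a constant independent of the population is always possible if and only if the class has finite Littlestone dimension.

*Keywords:* influence function, Kolmogorov distance, Lipschitz continuity and differentiability, Littlestone dimension, rank statistics.

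## 1. Introduction

Let $\mathbf F$ be the class of all distributions on $\mathbf R$, identified with their distribution functions, and let $F_n$ be the empirical distribution of an i.i.d. sample $X_1,\dots,X_n$ from $F$. In the calculus of von Mises (1947), a statistic $T(F_n)$ is studied through the remainder

$$R(G,F)=T(G)-T(F)-\int\phi_F\,d(G-F).$$

Shao (1988) singled out two properties of $T$ with respect to (w.r.t.) a metric $r$: Lipschitz continuity, $T(G)-T(F)=O[r(G,F)]$, and Lipschitz differentiability, $R(G,F)=O[r^2(G,F)]$. For the Kolmogorov distance, he obtained deviation bounds from the first, and Bahadur representations, normal approximation rates and bootstrap representations from the second. If one constant in the remainder bound serves for all $F$, the bound on $R(F_n,F)$ is distribution-free.

Shao verified the second property for M- and L-functionals with smooth scores. Since a rough score can be replaced by a smooth one, it is natural to ask whether every functional with the first property is uniformly close to one with the second. We prove the following.

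(1) For the Kolmogorov distance the answer is yes if the constant may depend on $F$. At a fixed error the constant is $O(4^{\log^*N})$, where $N$ measures the resolution of $F$, for instance the number $N$ for a distribution on $\{1,\dots,N\}$.

(2) With one constant for all $F$ the answer is no. Rank functionals can require a constant of order at least $2^{\log^*N}$, and no uniformly Lipschitz differentiable functional approximates the Wilcoxon signed rank functional better than the sign functional does.

(3) Among supremum distances over countable classes of sets, approximation with one constant fails for some Lipschitz functional exactly when the class contains copies of the half-lines on arbitrarily large finite sets.

Here $\log^*N$ is the least $j$ with $e_j\ge N$, where $e_0=1$ and $e_{j+1}=2^{e_j}$. It is at most $5$ for $N\le 2^{65536}$.

For Hilbert norms, such as the $L_2$ distance also used by Shao, the answer is yes (Lasry and Lions, 1986). On $c_0$ it is no (Wells, 1969), and smoothing the maximum norm of $\mathbf R^N$ requires second derivatives of order $\log N$ (Bentkus, 1990). These negative results use full balls and do not apply to $\mathbf F$, which contains none. By (1), monotonicity reduces the cost below every fixed iterate of the logarithm. The Wilcoxon functional itself is known not to be Fréchet differentiable in the Kolmogorov distance (Gill, 1989; Dudley, 1992), but this does not exclude smooth approximations.

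The combinatorial ideas come from differential privacy. The problem of selecting a point in the range of a distribution in a stable way is due to Bun et al. (2015). Lemma 2.1 is a twice differentiable version of the recursion on scales of Beimel, Nissim and Stemmer (2013) and Bun et al. (2015). Lemma 3.1 adapts the lower bounds of Bun et al. (2015) and Cohen et al. (2023). The latter authors found the order $2^{\log^*N}$, up to lower order factors, for private quasi-concave optimization. The link with functional calculus is that the influence function of any smooth approximation to a rank functional performs such a selection.

Section 2 gives the general construction. Rank statistics are treated in Section 3 and other distances in Section 4.

## 2. General Results

**Definition.** A functional on a convex class $\mathbf G$ of distributions is

(i) $L$-Lipschitz if its values at $G$ and $F$ differ by at most $Lr(G,F)$ for all $G,F\in\mathbf G$;

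(ii) $K$-smooth at $F$ if, for some $\phi_F$, its remainder satisfies $|R(G,F)|\le Kr^2(G,F)$ for all $G\in\mathbf G$;

(iii) $K$-smooth if (ii) holds at every $F\in\mathbf G$, and uniformly Lipschitz differentiable if it is $K$-smooth for some $K$.

In Sections 2 and 3, $r(G,F)=\|G-F\|_\infty$, $C$ denotes absolute constants, and $\mathbf F_N$ is the class of distributions on $\{1,\dots,N\}$. Recall that an $L$-Lipschitz functional on a subclass extends to one on the whole class (McShane, 1934).

**Theorem 2.1.** Let $T$ be $1$-Lipschitz on $\mathbf F$ and let $m$ be a positive integer. There is a functional $S$ with $|S-T|\le 1/m$ on $\mathbf F$ that is $Cm^34^{\log^*N}$-smooth at $F$ whenever $F$ and the positive integer $N$ satisfy

$$P(|X_1|>N)+P(0<|X_1-X_2|<1/N)\le 1/(200m^2). \tag{2.1}$$

The influence functions of $S$ are step functions.

**Remarks.** (i) Every $F$ satisfies (2.1) for some $N$. Thus $S$ is locally Lipschitz differentiable in Shao's sense at every $F$, whether discrete or continuous.

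(ii) Condition (2.1) holds for $F\in\mathbf F_N$. It also holds for distributions on $[-1,1]$ with density at most $D$ if $N\ge400m^2D$.

We say that a map has *bounds* $(A,B)$ at $G$ if it agrees, on the distributions near $G$, with a $C^2$ function of the masses of finitely many sets, and the first and second derivatives of this function at $G$ have norms at most $A$ and $B$. Derivatives are taken along signed measures of total mass zero, normed by $r$. Values that are measures are normed by the total variation $\|\cdot\|_1$, unless stated otherwise. Put

$$\operatorname{ran}G=\{x: G(x)>0,\ G(x-)<1\}.$$

**Lemma 2.1.** There is a map $G\mapsto\pi_G$ of $\mathbf F_N$ into itself, with bounds $(C2^{\log^*N},C4^{\log^*N})$ everywhere, such that $\pi_G$ is concentrated on $\operatorname{ran}G$.

**Proof.** Let $n_0=3$ and $n_j=2^{n_{j-1}-1}$. By induction $n_j\ge e_j+2$, so it suffices to obtain bounds $(A_j,B_j)\le(C2^j,C4^j)$ for $N=n_j$. For $j=0$ take $\pi_G=G$.

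For $j\ge1$, write $N=2^M$ and let $\pi'$ be the map already constructed on the $n_{j-1}$ points $0,\dots,M$. Put $\eta=(j+2)^{-2}$ and $p=2\eta^{-2}$. Let $\mathcal D_k$ be the partition of $\{1,\dots,N\}$ into consecutive blocks of length $2^k$, and let

$$q_k=\Big[\sum_{I\in\mathcal D_k}G(I)^p\Big]^{1/p},\qquad 0\le k\le M.$$

Then $q_{k-1}\le q_k\le2q_{k-1}$ and $q_M=1$. Jensen's inequality gives $\sum G(I)^{p-1}\le q_k^{p(p-2)/(p-1)}$, and $\sum G(I)^{p-2}\le q_k^{p-3}$ because $G(I)\le q_k$. Also $|h(I)|\le2\|h\|_\infty$ for every direction $h$. Hence, where $q_k\ge\eta$,

$$\|Dq_k\|\le2q_k^{-1/(p-1)}\le2e^\eta,\qquad\|D^2q_k\|\le C\eta^{-4}.$$

Choose a smooth nondecreasing $\theta$ that equals $0$ up to $\eta$ and $1$ from $1-\eta$ on, with $\theta'\le(1-4\eta)^{-1}$ and $|\theta''|\le C/\eta$. Then $\tilde G(k)=\theta(q_k)$ is a distribution function on $\{0,\dots,M\}$. As a map into the Kolmogorov norm, $G\mapsto\tilde G$ has bounds $(2+C\eta,\,C\eta^{-4})$.

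Define the measures $w_0=\sum_xG\{x\}^3\delta_x$ and

$$w_k=\sum_{I=(a,b]\in\mathcal D_{k-1}}G(I)^3\big[G(a)\delta_{a+1}+(1-G(b))\delta_b\big],\qquad k\ge1.$$

They are concentrated on $\operatorname{ran}G$, and they have bounds $(C,C)$ since $\sum G(I)=1$. Let $z_k$ be the mass of $w_k$. If $k\in\operatorname{ran}\tilde G$, then $q_k>\eta$, and $q_{k-1}<1-\eta$ when $k\ge1$. So either $k=0$ and $z_0\ge q_0^3\ge\eta^3$, or

$$z_k=\sum_{I\in\mathcal D_{k-1}} G(I)^3[1-G(I)]\ge\eta q_{k-1}^3\ge\eta^4/8.$$

Take a smooth $\rho$ with $0\le\rho(z)\le1/z$ for $z>0$, $\rho(z)=1/z$ for $z\ge\eta^4/8$, and $|\rho^{(i)}|\le C\eta^{-4(i+1)}$ for $i\le2$. Then $\rho(z_k)w_k$ has mass at most one and bounds $(C\eta^{-8},C\eta^{-12})$, and

$$\pi_G=\sum_k\pi'_{\tilde G}\{k\}\,\rho(z_k)w_k$$

is a probability measure on $\operatorname{ran}G$. The chain and product rules give

$$A_j\le(2+C\eta)A_{j-1}+C\eta^{-8},\qquad B_j\le(2+C\eta)^2B_{j-1}+C\eta^{-12}(A_{j-1}+1).$$

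Divide these by $2^j$ and $4^j$ respectively. The result follows because $\sum j^{-2}$ and $\sum j^{24}2^{-j}$ converge. □

To pass to the real line, let $\mathcal P_j$ be the partition into right-closed intervals with cut points $i/e_j$, $|i|\le e_j^2$. These partitions are nested, and $\mathcal P_j$ has at most $e_{j+2}$ cells. Let $\Delta_j(F)$ be the probability that $X_1\ne X_2$ and both lie in the same cell. Then $\Delta_j(F)\to0$ as $j\to\infty$.

**Lemma 2.2.** There is a map $G\mapsto\pi_G$ on $\mathbf F$ such that $\pi_G$ is a finitely supported probability measure on $\operatorname{ran}G$. It has bounds $(C2^J,C4^J)$ at $G$ whenever $\Delta_J(F)\le1/50$ and $\|G-F\|_\infty\le1/100$ for some $F$.

**Proof.** Let $\alpha(G)$ be the largest mass of an atom, located at $x(G)$, and let $\beta_j(G)$ be the largest mass of a cell of $\mathcal P_j$. Let $\kappa$ be smooth and nondecreasing, equal to $0$ up to $0.6$ and to $1$ from $0.7$ on. Put $b_{-1}=1$ and $b_j=\kappa(\beta_j-0.2)$, a nonincreasing sequence. At most one atom or cell has mass above $1/2$. Hence $\kappa(\alpha)\delta_{x(G)}$ and $b_j$ have bounds $(C,C)$.

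Apply Lemma 2.1 to the distribution that $G$ induces on the cells of $\mathcal P_j$, obtaining $\pi'$. Set

$$\pi_G^{(j)}=\sum_{I=(a,b]\in\mathcal P_j}\pi'\{I\}\,\rho(1-G(I))\big[G(a)\delta_a+(1-G(b))\delta_b\big],$$

where now $\rho$ is a fixed smooth function with $0\le\rho(z)\le1/z$ for $z>0$ and equality on the right for $z\ge0.1$. If $\pi'\{I\}>0$, then $G(b)>0$ and $G(a)<1$. So $\pi_G^{(j)}$ is concentrated on $\operatorname{ran}G$. It has mass at most one, mass exactly one if $b_j<1$, and bounds $(C2^j,C4^j)$. Define

$$\pi_G=\kappa(\alpha)\delta_{x(G)}+[1-\kappa(\alpha)]\sum_{j\ge0}(b_{j-1}-b_j)\pi_G^{(j)}.$$

Let $F$, $G$ and $J$ be as in the statement. If $\alpha(F)>0.73$, then $\pi$ is a fixed point mass near $G$. Otherwise $\beta_J(\beta_J-\alpha)\le\Delta_J$ gives $\beta_J(F)\le0.77$, so $b_j=0$ near $G$ for all $j\ge J$. The sum then stops at $J$, its coefficients add up to one, and the bounds follow by summing geometric series. Taking $F=G$ and $J$ large shows that $\pi_G$ is always a finitely supported probability measure. □

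**Proof of Theorem 2.1.** Let $\theta$ be smooth and nondecreasing, equal to $0$ up to $0$ and to $1$ from $1$ on, with $\theta'\le2$. For $1\le i\le m$, let $G^i(x)=\theta(mG(x)-i+1)$. Draw independent $Y_i$ from $\pi_{G^i}$ and define

$$S(G)=E\,T(\hat G),\qquad\hat G=m^{-1}\sum_{i=1}^m\delta_{Y_i}.$$

Since $G(Y_i)>(i-1)/m$ and $G(Y_i-)<i/m$, we have $\|\hat G-G\|_\infty\le1/m$. Hence $|S-T|\le1/m$.

Assume (2.1) and let $J=\log^*N+1$. Then $\Delta_J(F)\le1/(200m^2)$. As measures, $F^i\le2mF$, so $\Delta_J(F^i)\le1/50$. By Lemma 2.2, $G\mapsto\pi_{G^i}$ has bounds $(Cm2^J,Cm^24^J)$ wherever $\|G-F\|_\infty\le1/(200m)$.

Now $S$ is multilinear in the $m$ measures $\pi_{G^i}$. Along a segment in $\mathbf F$ the derivatives of these measures have total mass zero, and changing one $Y_i$ changes $T(\hat G)$ by at most $1/m$. So each term produced by the product rule is at most $1/m$ times the product of the total variations of its factors. Along segments in the above ball, the first and second derivatives of $S$ per unit length are therefore at most $Cm2^J$ and $Cm^34^J$. The differential at $F$ involves finitely many values $G(x)$ and $G(x-)$, so it is given by a step function $\phi_F$. Taylor's formula proves the remainder bound in the ball.

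Outside the ball, $|S(G)-S(F)|\le\|G-F\|_\infty+2/m$ and $1\le200m\|G-F\|_\infty$. Hence the remainder is at most $Cm^22^J\|G-F\|_\infty^2$. □

## 3. Rank statistics

We now show that the constant in Theorem 2.1 must grow. Let $\mathbf U$ be the set of $1$-Lipschitz functions $u$ on $[0,1]$ with $u(0)=0$. For a distribution function $P$ on $(0,\infty)$ and $u\in\mathbf U$, define $G=G[P,u]$ by

$$G(0,x]=\tfrac12[P(x)+u(P(x))],\qquad G[-x,0)=\tfrac12[P(x)-u(P(x))].$$

Thus $P$ is the law of $|X|$, the function $u$ relates the sign of $X$ to the rank of $|X|$, and $u(1)$ is the sign functional $\int\operatorname{sign}x\,dG$. Directly from the definition,

$$\|G[P,u]-G[P',u']\|_\infty\le\|P-P'\|_\infty+\|u-u'\|_\infty. \tag{3.1}$$

Let $\mathbf F_N^\pm$ be the class of distributions on $\{\pm1,\dots,\pm N\}$.

**Theorem 3.1.** Let $J=\log^*N-5\ge0$, and let $u_0,u_1\in\mathbf U$ satisfy $u_0(1)=u_1(1)$. Let $S$ be $K$-smooth on $\mathbf F_N^\pm$ with $\sup S-\inf S\le\omega$. Suppose that

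$$S(G[P,u_1])-S(G[P,u_0])\ge\gamma>0$$

for every uniform distribution $P$ on $2^J$ points of $\{1,\dots,N\}$. Then $26K+4\omega\ge\gamma2^J$.

The proof uses the following lemma. It also shows that the first derivative bound in Lemma 2.1 has the optimal order.

**Lemma 3.1.** Let $n\ge e_{J+3}$. Assign a probability measure $\pi_P$ on $\{1,\dots,n\}\cap\operatorname{ran}P$ to each uniform distribution $P$ on $2^J$ points of $\{1,\dots,n\}$. Then two such distributions satisfy $\|P-P'\|_\infty\le2^{-J}$ and $\|\pi_P-\pi_{P'}\|_1\ge1$.

**Proof.** Let $b_j=2^{j+3}$, $M_0=2$ and $M_{j+1}=b_j^{M_j}$. Induction gives $(j+5)M_j\le e_{j+3}$, and $\sum1/b_j=1/4$. So it suffices to prove the following for all $j$ and all $\beta\ge0$. If $P$ runs over the uniform distributions on $2^j$ points of $\{1,\dots,M_j\}$ and the probability measures $\pi_P$ satisfy $\pi_P(\operatorname{ran}P)\ge1-\beta$, then some pair at distance at most $2^{-j}$ has

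$$\|\pi_P-\pi_{P'}\|_1\ge2-4\beta-4\sum_{i<j}1/b_i.$$

For $j=0$ take $\delta_1$ and $\delta_2$.

For the step to $j+1$, write $M=M_j$ and $b=b_j$. Form a tree of closed intervals with levels $1,\dots,M$. Level $1$ has one interval, and each interval of level $k<M$ contains $b$ disjoint intervals of level $k+1$ in its interior. There are at most $b^M$ endpoints, so they fit in $\{1,\dots,M_{j+1}\}$. Let $I_1\supset\dots\supset I_M$ be a uniformly random branch.

If $P$ is uniform on $A\subset\{1,\dots,M\}$ with $|A|=2^j$, let $\Phi P$ be uniform on the endpoints of the intervals $I_k$, $k\in A$. Then

$$\|\Phi P-\Phi P'\|_\infty=\tfrac12\|P-P'\|_\infty.$$

Draw $Y$ from $\pi_{\Phi P}$, and let $\pi'_P$ be the law of $\ell=\max\{k:Y\in I_k\}$, with $\ell=1$ if there is no such $k$. Since $\operatorname{ran}\Phi P=I_{\min A}$, the event $\ell<\min A$ has probability at most $\beta$. Since $\Phi P$ depends only on $I_1,\dots,I_{\max A}$, the event $\ell>\max A$ has probability at most $1/b$.

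The induction hypothesis therefore applies to $\pi'$ with $\beta+1/b$ in place of $\beta$, and gives a pair $P,P'$. As $\|\pi'_P-\pi'_{P'}\|_1\le E\|\pi_{\Phi P}-\pi_{\Phi P'}\|_1$, the pair $\Phi P,\Phi P'$ has the required property for some branch. □

**Proof of Theorem 3.1.** Let $\|\cdot\|_V$ be the variation of a function on an ordered set. We first show that the influence functions of $S$ satisfy

$$\|\phi_G-\phi_F\|_V\le6K\|G-F\|_\infty. \tag{3.2}$$

Put $s=\|G-F\|_\infty$. If $\|h\|_\infty\le s$ and $G+h\in\mathbf F_N^\pm$, then

$$\Big|\int(\phi_G-\phi_F)\,dh\Big|=|R(G+h,F)-R(G,F)-R(G+h,G)|\le6Ks^2.$$

When all masses of $G$ exceed $2s$, every $h$ of total mass zero with $\|h\|_\infty\le s$ is allowed, and (3.2) follows. Subdividing segments gives (3.2) whenever $F$ and $G$ have full support. The choice $h=s(\delta_x-G)$ is always allowed, and shows that $\phi_G$ is continuous in $G$ up to additive constants. So (3.2) holds on all of $\mathbf F_N^\pm$. Also, $|R(\delta_x,G)|\le K$ shows that $\phi_G$ has oscillation at most $\omega+2K$.

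Let $u_t=(1-t)u_0+tu_1$ and $u=u_1-u_0$. Then $u$ is $2$-Lipschitz, $u(0)=u(1)=0$ and $|u|\le1$. For $P\in\mathbf F_N$ and $1\le x\le N$, put

$$\psi_P(x)=\frac12\int_0^1\big[\phi_{G[P,u_t]}(x)-\phi_{G[P,u_t]}(-x)\big]dt.$$

Integrating the derivative of $S(G[P,u_t])$ in $t$ gives

$$S(G[P,u_1])-S(G[P,u_0])=\int\psi_P\,d(u\circ P). \tag{3.3}$$

By (3.1) and (3.2), $\|\psi_P-\psi_{P'}\|_V\le3K\|P-P'\|_\infty$. Each $\psi_P$ has oscillation at most $\omega+2K$.

Fix any $P_0$. By the Erdős–Szekeres theorem, $\psi_{P_0}$ is monotone on a set $E=\{x_1<\dots<x_n\}$ with $n\ge\sqrt N$. Since $N>e_{J+4}\ge e_{J+3}^2$, we have $n\ge e_{J+3}$. Every $\psi_P$ has variation at most $\omega+5K$ on $E$. For $P$ uniform on $2^J$ points of $E$, define a measure on $E$ by

$$w_P\{x_i\}=|u(P(x_i))|\,|\psi_P(x_{i+1})-\psi_P(x_i)|,\qquad i<n.$$

It is concentrated on $\operatorname{ran}P$ because $u(0)=u(1)=0$. Summation by parts in (3.3) shows that its mass is at least $\gamma$. Moreover,

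$$\|w_P-w_{P'}\|_1\le[3K+2(\omega+5K)]\,\|P-P'\|_\infty.$$

Normalizing these measures to probabilities multiplies this bound by at most $2/\gamma$. Lemma 3.1 now gives $1\le2(13K+2\omega)2^{-J}/\gamma$. □

The Wilcoxon signed rank functional is

$$W(G)=\iint\operatorname{sign}(x+y)\,dG(x)\,dG(y).$$

It is $4$-Lipschitz, since $W(G)-W(F)$ is the integral against $G-F$ of a function of variation at most $4$. Let $K_N(\varepsilon)$ be the infimum of those $K$ for which every $1$-Lipschitz functional on $\mathbf F_N$ is within $\varepsilon$ of a $K$-smooth one.

**Theorem 3.2.** (i) If $S$ is $K$-smooth on $\mathbf F_N^\pm$ and $|S-W|\le\varepsilon<1/2$ there, then

$$K\ge\big[(1-2\varepsilon)2^{\log^*N-5}-12\big]/26.$$

(ii) There are absolute constants $c,C>0$ such that, for $0<\varepsilon\le1/16$ and all sufficiently large $N$,

$$c\,2^{\log^*N}\le K_N(\varepsilon)\le C\varepsilon^{-3}4^{\log^*N}.$$

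**Remark.** Thus $\log K_N(\varepsilon)$ has exact order $\log^*N$ for fixed $\varepsilon\le1/16$. We have not closed the gap between the bases $2$ and $4$.

**Proof.** Part (i) is trivial unless $J\ge1$. Take $u_0(p)=\min(p,1-p)$ and $u_1=-u_0$. For $P$ uniform on $2^J$ points, $W(G[P,u_1])=1/2$ and $W(G[P,u_0])=-1/2$. Apply Theorem 3.1 with $\gamma=1-2\varepsilon$ and $\omega=3$. For (ii), apply (i) to $W/4$ on $2\lfloor N/2\rfloor$ ordered points, and use Theorem 2.1 for the upper bound. □

The obstruction does not come from atoms, and it is not special to $W$. Every member of the class $\mathbf F_c$ of continuous distributions equals $G[P,u]$ for a continuous $P$ and a unique $u$. Call $T$ a *signed rank functional* if $T(G[P,u])=\tau(u)$ does not depend on the continuous distribution $P$. Define

$$d(T)=\tfrac12\sup\{\tau(u_1)-\tau(u_0):u_0(1)=u_1(1)\}.$$

**Theorem 3.3.** Let $T$ be a Lipschitz signed rank functional on $\mathbf F_c$.

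(i) The uniform distance from $T$ to the uniformly Lipschitz differentiable functionals on $\mathbf F_c$ equals $d(T)$. It is approached by polynomials in the sign functional.

(ii) Let $0<\varepsilon<d(T)$. On the class of distributions on $[-1,1]$ with density at most $N$, let $K$ be the infimum of the smoothness constants of functionals within $\varepsilon$ of $T$. For all large $N$, $c_12^{\log^*N}\le K\le c_24^{\log^*N}$, where $c_1,c_2>0$ depend only on $T$ and $\varepsilon$.

**Proof.** (ii) The upper bound follows from Theorem 2.1 and the second remark after it. For the lower bound, spread the mass at $\pm x$ uniformly over $\pm((x-1)/N,x/N]$. This maps $\mathbf F_N^\pm$ affinely and isometrically into the stated class, so composition with it preserves $K$-smoothness.

If $P$ is uniform on $2^J$ points, the image of $G[P,u]$ is $G[\bar P,\bar u]$, where $\bar P$ is continuous and $\bar u$ interpolates $u$ linearly at the multiples of $2^{-J}$. By (3.1), $\tau$ is Lipschitz, so $\tau(\bar u)\to\tau(u)$ as $J\to\infty$. Choose $u_0,u_1$ with $u_0(1)=u_1(1)$ and $\tau(u_1)-\tau(u_0)>2\varepsilon$. Theorem 3.1 then applies for all large $N$, with $\gamma$ and $\omega$ fixed.

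(i) By (ii), the distance is at least $d(T)$. Let $f(s)$ be the midpoint of the range of $\tau$ on $\{u:u(1)=s\}$. Then $|\tau(u)-f(u(1))|\le d(T)$. If $u(1)=s<s'\le1$, the function $\max\{u(p),s'-1+p\}$ belongs to $\mathbf U$, equals $s'$ at $1$, and is within $s'-s$ of $u$. The case $s'<s$ is symmetric. Hence $f$ is continuous and can be approximated by polynomials. A polynomial in the sign functional is uniformly Lipschitz differentiable. □

For $W$ we have $\tau(u)=2\int_0^1p\,du(p)$, $d(W)=1/2$ and $f(s)=s$. So the sign functional is a best smooth approximation to $W$. Another example with $d(T)>0$ is the Kolmogorov–Smirnov measure of asymmetry, $\tau(u)=\|u\|_\infty$.

## 4. Other distances

Let $\mathbf F$ now be the class of all probability measures on a measurable space with measurable singletons. Let $\mathcal C$ be a countable class of measurable sets, and put

$$r(G,F)=\sup_{C\in\mathcal C}|G(C)-F(C)|.$$

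A *ladder* of length $n$ consists of points $x_1,\dots,x_n$ and sets $C_1,\dots,C_n\in\mathcal C$ such that $x_i\in C_j$ exactly when $i\le j$.

**Theorem 4.1.** Every Lipschitz functional on $\mathbf F$ is a uniform limit of uniformly Lipschitz differentiable functionals, both w.r.t. $r$, if and only if the lengths of the ladders in $\mathcal C$ are bounded.

**Remark.** The condition fails for half-lines, orthants and half-spaces with rational parameters. It holds for any countable family of hyperplanes in $\mathbf R^k$, since the points of a ladder are then affinely independent.

Let $\mathcal H$ be a family of functions from a set $Y$ to a finite set $V\subset[0,1]$. Its *Littlestone dimension* is defined recursively. It is at least $0$ if $\mathcal H$ is nonempty. It is at least $d+1$ if, for some $y$ and some $v\ne v'$, both $\{h:h(y)=v\}$ and $\{h:h(y)=v'\}$ have dimension at least $d$. Dimension at least $d$ is thus witnessed by a binary tree of depth $d$, each path of which is realized by a member of $\mathcal H$. We use three known facts.

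(a) A class of sets has finite Littlestone dimension if and only if its ladders are bounded (Shelah's theorem; see Hodges, 1981, and Alon et al., 2019). The latter condition is symmetric in points and sets.

(b) For a $\{0,1\}$-valued family of dimension $d$, a deterministic rule predicts the successive values $h(y_1),h(y_2),\dots$ of any member with at most $d$ errors (Littlestone, 1988).

(c) Bounded ladders imply finite Vapnik–Chervonenkis (VC) dimension, and hence $\sup_FE\,r(F_m,F)\to0$ (Vapnik and Chervonenkis, 1971).

The next lemma uses the nearly unanimous sets of Malliaris and Shelah (2014). Iterated majorities of such sets are studied by Malliaris, Medrano Martín del Campo and Moran (2025). Distances between functions are uniform distances.

**Lemma 4.1.** Let $\mathcal H$ have dimension $d<\infty$ and let $\eta>0$. There are an integer $k$ and subsets $\mathcal H_0=\mathcal H,\mathcal H_1,\dots,\mathcal H_d,\mathcal H_{d+1}=\emptyset$ of the convex hull $\operatorname{conv}\mathcal H$ with the following property. Any $k$ distinct members of $\mathcal H_i$, $i\le d$, have a convex combination within $\eta$ of a member of $\mathcal H_{i+1}$.

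**Proof.** Put $\xi=\min(\eta,1)/(2d+2)$ and $\mathcal G_0=\mathcal H$. Let $\mathcal G_{i+1}$ consist of those $f:Y\to V$ for which some finite $A\subset\mathcal G_i$ with $|A|\ge4$ has, at each $y$, at least $(1-\xi)|A|$ members agreeing with $f$. On any $d+1$ points, at least two members of $A$ agree with $f$. By induction, some member of $\mathcal H$ does too. Hence $\dim\mathcal G_i\le d$ for all $i$.

If $f\in\mathcal G_i$ and $|Y_0|\le d+1-i$, then $\{h\in\mathcal H:h=f\text{ on }Y_0\}$ has dimension at least $i$. This is clear for $i=0$. For the induction step, take two members of $A$ that agree with $f$ on $Y_0$, and adjoin to $Y_0$ a point where they differ. It follows that $\mathcal G_{d+1}=\emptyset$.

Let $A\subset\mathcal G_i$ have $k\ge4(|V|/\xi)^d$ members. Suppose that at some $y$ no value is taken by a fraction $1-\xi$ of them. Then two values are each taken by a fraction at least $\xi/|V|$, and one of the two subfamilies has smaller dimension than $A$. Replace $A$ by it and repeat. After at most $d$ steps we reach a set with at least four members that defines some $f\in\mathcal G_{i+1}$. Its average is within $\xi$ of $f$.

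Finally, each $f\in\mathcal G_i$ is within $i\xi$ of a member of $\operatorname{conv}\mathcal H$. Choose one such member for each $f$, and let $\mathcal H_i$ be the resulting set. The total error is at most $(2i+2)\xi\le\eta$. □

**Lemma 4.2.** Let $\mathcal H$ have finite dimension. Let $s(G,h)$, defined on $\mathbf F\times\operatorname{conv}\mathcal H$, be concave in $h$, $1$-Lipschitz in $G$ and $2$-Lipschitz in $h$. Suppose that for every $t\in\mathbf R$ and $\eta>0$ there are functionals $b_h:\mathbf F\to[0,1]$, with bounds independent of $G$ and $h$, such that $b_h(G)=1$ if $s(G,h)\ge t$ and $b_h(G)=0$ if $s(G,h)\le t-\eta$.

Then for every $t$ and $\gamma>0$ there are weights $w_h(G)\ge0$, $h\in\operatorname{conv}\mathcal H$, such that

(i) $w_h(G)=0$ if $s(G,h)\le t-\gamma$;

(ii) $\sum w_h(G)\le1$, with equality if $s(G,h)>t$ for some $h\in\mathcal H$;

(iii) near each $G$ only boundedly many weights are nonzero, and they have uniform bounds.

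The constants in (iii) depend only on $\mathcal H$, $\gamma$ and the bounds of the $b_h$ used.

**Proof.** Apply Lemma 4.1 with $\eta=\gamma/(4d+1)$, and put $t_i=t-4i\eta$. For $h\in\mathcal H_i$, let $b_{i,h}$ be the given functional with parameters $t_i$ and $\eta$. Order the pairs $(i,h)$ linearly, with larger $i$ first. Define

$$w_{i,h}=b_{i,h}\prod_{(i',h')\prec(i,h)}(1-b_{i',h'}),\qquad w_h=\sum_iw_{i,h}.$$

Fix $G$. Let $i^*$ be the largest $i$ for which some $h\in\mathcal H_i$ has $s(G,h)>t_i$, with $i^*=-1$ if there is none. If $i^*\ge0$, some $b_{i^*,h}$ equals one near $G$. All weights at levels below $i^*$ then vanish near $G$.

At a level $i\ge\max(i^*,0)$, fewer than $k$ members have $s(G,h)>t_{i+1}+2\eta$. Otherwise Lemma 4.1 and concavity would give a member of $\mathcal H_{i+1}$ with $s>t_{i+1}$. All other members of this level satisfy $s\le t_{i+1}+3\eta=t_i-\eta$ within distance $\eta$ of $G$, so their $b_{i,h}$ vanish there.

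Near $G$, the construction thus involves at most $(d+1)k$ factors, and $\sum w_h=1-\prod(1-b_{i,h})$. Assertions (i)–(iii) follow. □

**Proof of Theorem 4.1.** Assume first that the ladders are bounded. Fix $F_0\in\mathbf F$. By (a), Lemma 4.2 applies to the indicators of the sets in $\mathcal C$, with $s(G,h)=\pm\int h\,d(G-F_0)$ and with $b_h$ a smooth function of $s$. Call the resulting weights $w_h^\pm$. Then

$$\Big(1-\sum w_h^+\Big)\Big(1-\sum w_h^-\Big) \tag{4.1}$$

equals $1$ where $r(G,F_0)\le t-\gamma$ and $0$ where $r(G,F_0)>t$. Its bounds do not depend on $G$ or $F_0$.

Let $T$ be $1$-Lipschitz and $\varepsilon>0$. By (c), there is an $m$ such that every $G$ is at distance less than $\varepsilon/2$ from an average of $m$ point masses. Let $\mathcal H$ be the family of these averages, viewed as functions on $\mathcal C$.

This family has finite dimension. By (a), the point masses form a $\{0,1\}$-valued family of finite dimension $d'$. Consider a tree of depth $n$ realized by $\mathcal H$. For each path, record the steps at which the rule in (b) errs on each of the $m$ point masses of a realizing average. These records determine the value at each successive node, and hence the path. So $2^n\le(n+1)^{d'm}$, which bounds $n$. (This counting argument is that of Ben-David, Pál and Shalev-Shwartz, 2009.)

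Represent each $h\in\operatorname{conv}\mathcal H$ by a distribution $F_h$. Apply Lemma 4.2 again, with $s(G,h)=-r(G,F_h)$, the functionals (4.1) as $b_h$, $t=-\varepsilon/2$ and $\gamma=\varepsilon/2$. The weights add up to one, and $w_h(G)>0$ implies $r(G,F_h)<\varepsilon$. Hence

$$S(G)=\sum w_h(G)\,T(F_h)$$

is within $\varepsilon$ of $T$. Since $T$ is bounded, $S$ has bounds independent of $G$. By Taylor's formula, $S$ is uniformly Lipschitz differentiable.

Conversely, assume that the ladders are unbounded. We define *good* ladders in two cases.

Suppose that $\mathcal C$ has finite VC dimension $v$. Colour each $(v+1)$-subset of a long ladder by a pattern in $\{0,1\}^{v+1}$ that $\mathcal C$ does not realize on it. Ramsey's theorem gives arbitrarily long subladders on which one fixed pattern is never realized. On these, each indicator changes value at most $2v$ times. Call ladders with this last property good. For distributions on a good ladder, $r$ lies between the Kolmogorov distance in the ladder order and $2v$ times that distance. By Theorem 3.2(i), approximating $W$ within $1/4$ on such a ladder requires a constant that tends to infinity with its length.

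Suppose instead that the VC dimension is infinite, and call every shattered finite set good. In any order it is a ladder, and $r=\frac12\|\cdot\|_1$ on it. Label its points $\pm1,\dots,\pm n$, and let $T(G)=\sum_{x=1}^n|G\{x\}-G\{-x\}|$. Start at the uniform distribution, where $T=0$. For $x=1,\dots,n$ in turn, move the mass of the pair $\pm x$ to one of its two points, chosen at random. At the end $T=1$. Each step has mean zero and length $1/(2n)$, so the expectation of a $K$-smooth functional changes by at most $K/(4n)$ in total. Approximation within $1/4$ therefore requires $K\ge2n$.

In both cases, for each $K$, every sufficiently long good ladder of even length carries a $4$-Lipschitz functional $T_K$, with $|T_K|\le1$, that is not within $1/4$ of any $K$-smooth functional.

It remains to combine these into one functional. A very long good ladder splits into many consecutive good blocks, and distributions on different blocks are at distance $1$. Cover a given compact subset of $\mathbf F$ by finitely many balls of radius $1/8$. The $1/4$-neighbourhood of each ball meets the simplex of distributions of at most one block. So if there are enough blocks, one of their simplices is at distance at least $1/4$ from the compact set.

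We can therefore choose simplices carrying $T_1,T_2,\dots$ inductively, at mutual distances at least $1/4$. The combined functional is $8$-Lipschitz on their union. Its Lipschitz extension to $\mathbf F$ is not within $1/4$ of any uniformly Lipschitz differentiable functional. □
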